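\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Diagonal Linear Networks and the Oracle Rate of Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nonzero coefficients of a $k$-sparse linear model in dimension $d$ are large, an early-stopped diagonal linear network can match an oracle that knows their positions, without the factor $\log d$ paid by the lasso. This was known for nearly orthogonal designs and for designs satisfying an irrepresentable condition. We prove it under the restricted eigenvalue condition alone, and thus for correlated Gaussian features with of the order of $k\log d$ samples. The coefficients must exceed the noise level by a factor $\log d\,\log\log d$, or $\sqrt{\log d}\,\log\log d$ if the sparse eigenvalues of the design are also bounded above. We show that neither threshold can be improved by any stopping rule. The proofs compare time-integrated trajectories through a quadratic energy.
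\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph*{Context.} In sparse linear regression, one observes
\begin{equation*}
y = Xx^*+\xi\,,\qquad \xi\sim\mathcal N(0,\sigma^2I_n)\,,
\end{equation*}
where the columns of $X\in\R^{n\times d}$ have norm at most $1$ and $x^*$ has at most $k$ nonzero coordinates, $1\le k\le d$. (If columns have norm $\sqrt n$ and the noise has variance $\sigma_0^2$, read $\sigma^2=\sigma_0^2/n$.) Least squares on the true support has prediction risk at most $\sigma^2k$. We call this the \emph{oracle rate}. Under a restricted eigenvalue condition, the lasso achieves $\sigma^2k\log(ed/k)$ \cite{brt,blt}. The logarithm remains when the coefficients are very large, because a penalty that suppresses the noise also shrinks the signal \cite{bellec}.

A diagonal linear network (DLN) uses no penalty. It writes $x=u\circ v$, with $\circ$ the component-wise product, and follows the gradient flow
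\begin{equation}\label{eq:flow}
\frac{\diff u}{\diff t}=-v\circ\nabla\ell(x)\,,\qquad
\frac{\diff v}{\diff t}=-u\circ\nabla\ell(x)\,,\qquad
\ell(x)=\frac12\|Xx-y\|^2\,,
\end{equation}
from a small initialization. Va\v{s}kevi\v{c}ius, Kanade and Rebeschini \cite{vkr} and Zhao, Yang and He \cite{zyh} found that early stopping can then outperform the lasso: for large coefficients, the error does not depend on $d$.

Their proofs need a restricted isometry constant of order at most $1/\sqrt k$. This rules out correlated features and takes $n\gtrsim k^2\log(d/k)$ Gaussian samples. The authors of \cite{vkr} ask whether their guarantees hold at the optimal sample size and under a restricted eigenvalue condition. For the dimension-free rate, the obstacle is that the network then activates coordinates outside the true support. If these coordinates are selected by the noise, each of them costs $\sigma^2\log d$.

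\paragraph*{Contributions.} We answer this question positively for the dimension-free rate. Informally: \emph{under the restricted eigenvalue condition, a DLN with polynomially small initialization, stopped at time $t\asymp1/\sigma$, attains the oracle rate once the nonzero coefficients exceed a multiple of $\sigma\log d\,\log\log d$.}

If the sparse eigenvalues of $X$ are also bounded above, stopping later lowers the threshold to $\sigma\sqrt{\log d}\,\log\log d$. We prove that both thresholds are optimal up to constants, even for a stopping rule that knows $x^*$. The lower bounds also show that too small an initialization can lose the oracle rate.

Our starting point is an idea of Berthier \cite{berthier}. The time integral of a DLN trajectory is an affine function of the logarithms of the weights, once it is multiplied by $X^\top X$. As the initialization vanishes, the two solve a complementarity system along which a quadratic distance between solutions cannot increase. Berthier uses this energy to compare the averaged trajectory with the lasso path. We apply it, at finite initialization, to two runs of the network on \emph{different responses}. It then bounds the sensitivity of each weight to the noise, and shows that the wrongly activated coordinates are only weakly correlated with the noise.

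\paragraph*{Outline.} Sec.~\ref{sec:upper} states the risk bounds and discusses related work. Sec.~\ref{sec:lower} states the lower bounds. Their proofs are in Secs.~\ref{sec:upper-proofs} and~\ref{sec:lower-proofs} respectively.

\paragraph*{Notations.} We write $\|.\|$ for the Euclidean norm, $S$ for the support of $x^*$, and $x^*_{\min}=\min_{j\in S}|x^*_j|$. The columns of $X$ are the $X_j$. For a set $A$ of indices, $X_A$ and $h_A$ are the corresponding columns and coordinates. Scalar functions act on vectors component-wise, and $\one$ is the vector of ones. The letters $C,c$ denote positive universal constants whose values may vary.

\section{The oracle rate --- statement of the results}\label{sec:upper}

\paragraph*{Setting.} We start Eq.~\eqref{eq:flow} from $u(0)=2\sqrt{\sigma\varepsilon}\,\one$ and $v(0)=0$, where
\begin{equation}\label{eq:init}
0<\varepsilon\le(ed)^{-12}\,,\qquad 2\varepsilon\|x^*\|_\infty\le\sigma\,.
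\end{equation}
In the variables $(u\pm v)/2$, this is the parametrization by a difference of squares used in \cite{vkr}. We set
\begin{equation*}
L=\log\frac1\varepsilon\,,\qquad \lambda=\sqrt{2\log(ed/k)}\,.
\end{equation*}
When $\|x^*\|_\infty/\sigma$ is at most polynomial in $d$, one can take $L\asymp\log d$.

The \emph{restricted eigenvalue condition}, of integer order $m$ and with constant $\kappa\in(0,1]$, is
\begin{equation}\label{eq:RE}
\|Xh\|\ge\kappa\|h\|\qquad\text{whenever}\qquad\|h\|_1\le\sqrt m\,\|h\|\,.
\end{equation}
This is the form used in \cite{blt}. For normalized columns, it is equivalent to the form of \cite{brt} up to changes in the parameters; see \cite[Sec.~8]{blt}. After normalization, it holds with high probability for $n\gtrsim m\log d$ independent Gaussian rows whose covariance has unit diagonal and smallest eigenvalue bounded below \cite{rwy}.

For $\tau>0$, let $k_\tau$ be the number of indices with $0<|x^*_j|<\tau$. Our bounds involve
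\begin{equation*}
\mathcal R(\Lambda,\tau)=\frac{\sigma^2}{\kappa^2}\left[k+\Lambda^2\left(k_\tau+k\exp\left(-\frac{c_0\kappa^2\tau}{\sigma\Lambda}\right)\right)\right],
\end{equation*}
where $c_0>0$ is a small universal constant. Expectations are over $\xi$.

\subsection{The oracle rate under the restricted eigenvalue condition}

\begin{theorem}\label{thm:RE}
Assume \eqref{eq:init}, and \eqref{eq:RE} with $m\ge256k$. For all $t\in[\frac1{4\sigma},\frac1{2\sigma}]$ and all $\tau>0$,
\begin{equation*}
\E\|X(x(t)-x^*)\|^2\le C\,\mathcal R(L,\tau)\,,\qquad
\E\|x(t)-x^*\|\le\frac C\kappa\,\mathcal R(L,\tau)^{1/2}\,.
\end{equation*}
In particular, if $x^*_{\min}\ge\frac{2}{c_0\kappa^2}\,\sigma L\log L$, then
\begin{equation}\label{eq:oracle}
\E\|X(x(t)-x^*)\|^2\le\frac{C\sigma^2k}{\kappa^2}\,,\qquad
\E\|x(t)-x^*\|\le\frac{C\sigma\sqrt k}{\kappa^2}\,.
\end{equation}
\end{theorem}

The estimator is the network itself at time $t$, with no averaging, thresholding or refitting. The stopping time depends only on the noise level. No upper bound on sparse eigenvalues is assumed, so the features may share a strong common factor. The theorem does not assert support recovery.

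\subsection{Smaller coefficients under a two-sided condition}

We now add the assumption that
\begin{equation}\label{eq:upperEV}
\|Xh\|\le\|h\|\qquad\text{for all $m$-sparse }h\,.
\end{equation}
The constant $1$ is a normalization, obtained by dividing $X$ and $y$ by a common factor. The restricted condition number $1/\kappa$ is arbitrary.

\begin{theorem}\label{thm:two}
Assume \eqref{eq:init}, and \eqref{eq:RE}, \eqref{eq:upperEV} with $m\ge2400k/\kappa^2$. For all $t\in[\frac L{32\sigma\lambda},\frac L{16\sigma\lambda}]$ and all $\tau>0$,
\begin{equation*}
\E\|X(x(t)-x^*)\|^2\le C\,\mathcal R(\lambda,\tau)\,,\qquad
\E\|x(t)-x^*\|\le\frac C\kappa\,\mathcal R(\lambda,\tau)^{1/2}\,.
\end{equation*}
In particular, Eq.~\eqref{eq:oracle} holds if $x^*_{\min}\ge\frac2{c_0\kappa^2}\,\sigma\lambda\log\lambda$.
\end{theorem}

For a signal with coefficients on both sides of this threshold, the risk is of order $\kappa^{-2}\sigma^2(k+k_\tau\log(ed/k))$: only the small coefficients pay the logarithm.

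\subsection{Gradient descent}

Let $x^{(i)}$ be the $i$-th iterate of gradient descent on $(u,v)$, with step size $\gamma$ and the same initialization.

\begin{proposition}\label{prop:gd}
In the setting of either theorem, let
\begin{equation*}
B=C\left(L+\frac{\sqrt k}\kappa+\frac{\|x^*\|_1+\|\xi\|}\sigma\right)^2 .
\end{equation*}
If $\gamma\le c/(\sigma B^6)$ and $t/\gamma$ is an integer, then $\|x^{(t/\gamma)}-x(t)\|_1\le\sigma$.
\end{proposition}

We have $\|\xi\|\le2\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, polynomially many steps of gradient descent therefore inherit the bounds above.

\subsection{Related work and final remarks}

\paragraph*{Additional related work.} The closest results are those of \cite{vkr,zyh}. Corollary~3 of \cite{vkr} gives the rate $\sigma^2k\log k$, and \cite{zyh} separates large and small coefficients as Thm.~\ref{thm:two} does. Both assume near-orthogonality, as does the study of deeper networks in \cite{li}. Osher et al.~\cite{osher} show that the inverse scale space flow, which corresponds to vanishing initialization, visits the oracle estimator under an irrepresentable condition. Decl\`eves, Boursier and Flammarion \cite{dbf} obtain a dimension-free error for fine-tuned DLNs, under a sample size condition with a quadratic term. The analyses \cite{wegel,paik} allow arbitrary designs, but aim at the guarantees of convex regularization. Concave penalties reach the oracle rate under a restricted eigenvalue condition \cite{fengzhang}. Among all estimators, the threshold for this rate is of order $\sigma\lambda$ \cite{ndaoud}.

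Besides \cite{berthier}, the proofs borrow several ideas. The nonexpansiveness of monotone flows is classical \cite{brezis}. Dual certificates and Bregman divergences are used for deterministic error bounds in \cite{burger,grasmair}. Stein's formula \cite{stein} plays a similar role in the study of exponential weights \cite{leung}. Missed large coefficients are counted as in \cite{zhang}, and the comparison with a noiseless run has an analogue for the lasso \cite{vdg}.

\paragraph*{Final remarks.} Our results show that the advantage of implicit over explicit $\ell_1$ regularization does not depend on selecting the right variables. They have limits. The noise is Gaussian and the risk bounds are in expectation. The step size of Prop.~\ref{prop:gd} is much smaller than that of \cite{vkr}, so we do not recover their nearly linear running time. It would be interesting to remove these restrictions.

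\section{The signal thresholds --- statement of the results}\label{sec:lower}

\paragraph*{Setting.} We keep the dynamics and initialization of Sec.~\ref{sec:upper}, and consider sequences of parameters $(d,k,\varepsilon)$. The designs below have columns of norm at most $1$ and full column rank. They satisfy \eqref{eq:RE} at every order.

\subsection{Under the restricted eigenvalue condition}

\begin{theorem}\label{thm:lowerRE}
Let $d\to\infty$, with $12\log(ed)\le L\le k$ and $\log k=o(\log d)$. For every $K>0$, there is $c_K>0$ with the following property. For large $d$, there exist a design with all singular values at least $1/\sqrt2$, and a $2k$-sparse $x^*$ satisfying \eqref{eq:init} and $x^*_{\min}\ge c_K\sigma L\log L$, such that
\begin{equation*}
\Prob\Big(\inf_{t\ge0}\|X(x(t)-x^*)\|^2\ge K\sigma^2k\Big)\longrightarrow1\,.
\end{equation*}
\end{theorem}

Thus the threshold of Thm.~\ref{thm:RE} cannot be replaced by $o(\sigma L\log L)$. Moreover, take $L/\log d\to\infty$. On the instance that we construct, Thm.~\ref{thm:RE} gives the oracle rate with the \emph{larger} initialization $(ed)^{-12}$. Decreasing the initialization can therefore increase the best error along the trajectory by an arbitrarily large factor.

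\subsection{Under the two-sided condition}

\begin{theorem}\label{thm:lowertwo}
Fix $\kappa\in(0,1)$. Let $d/k\to\infty$, with $k\ge\lambda$ and $\varepsilon\le(ed)^{-12}$. There is $c_\kappa>0$ with the following property. For large $d/k$, there exist a design with all singular values in $[\kappa,1]$, and a $k$-sparse $x^*$ satisfying \eqref{eq:init} and $x^*_{\min}\ge c_\kappa\sigma\lambda\log\lambda$, such that
\begin{equation*}
\Prob\Big(\inf_{t\ge0}\|X(x(t)-x^*)\|^2\ge\tfrac18\sigma^2k\lambda\Big)\longrightarrow1\,.
\end{equation*}
\end{theorem}

The factor $\log\lambda$ is absent for the nearly orthogonal designs of \cite{vkr}. It is necessary for every fixed restricted isometry constant, however small.

\section{The oracle rate --- proofs of the results}\label{sec:upper-proofs}

After a sketch in Sec.~\ref{sec:sketch}, we derive the energy estimate in Sec.~\ref{sec:dual} and draw the consequences of \eqref{eq:RE} in Sec.~\ref{sec:cert}. Secs.~\ref{sec:compare} and~\ref{sec:ode} reduce both theorems to a bound on the correlation between the noise and the error. The last three subsections complete the proofs.

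\paragraph*{Additional notations for the proofs.} The dynamics are unchanged if we divide $y$ by $\sigma$, divide the weights by $\sqrt\sigma$ and multiply time by $\sigma$. \emph{We take $\sigma=1$ in the rest of the paper.} As in \cite{berthier}, we use the rescaled time $s=2t/L$. Trajectories are functions of $s$ unless stated otherwise, and primes denote derivatives.

Let $f(q)=2\varepsilon\sinh(Lq)$ and $\delta=d\varepsilon^{1/4}$. The function $f$ is odd and increasing, and
\begin{equation}\label{eq:f}
|f(q)|\le\varepsilon^{1-|q|}\,,\qquad L|f|\le f'\le L(|f|+2\varepsilon)\,,\qquad f(2)\ge\frac1{2\varepsilon}\,.
\end{equation}
Eq.~\eqref{eq:init} gives $L\ge8\lambda$ and $2d\sqrt\varepsilon\le\delta\le e^{-1-L/6}\le1/L\le1$.

\subsection{Sketch of proof of Thm.~\ref{thm:RE}}\label{sec:sketch}

Let $r$ be the prediction error. We first compare the trajectory with a dual certificate for $x^*$. This shows that the coordinates outside $S$ have $1$-norm $O(\sqrt k\,r/\kappa)$.

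The usual next step bounds the noise term $\sum_{j\notin S}\langle X_j,\xi\rangle x_j$ by $\|X^\top\xi\|_\infty\|x_{S^c}\|_1$, which introduces $\sqrt{\log d}$. Here, the energy estimate shows that $\log|x_j|$ is essentially a $2t$-Lipschitz function of $\xi$. By Stein's formula, $\E[\langle X_j,\xi\rangle x_j]$ is then at most about $2t\,\E|x_j|$. So $\sqrt{\log d}$ is replaced by $t$, which is a constant.

It remains to show that the signal is learned by that time. A large coefficient that is still missed creates a large gradient. The bias therefore decays exponentially, at a rate proportional to $\kappa^2x^*_{\min}$ in the time $s$.

\subsection{The dual dynamics}\label{sec:dual}

Define
\begin{equation*}
\theta(s)=\int_0^s\big(y-Xx(s')\big)\,\diff s'\,,\qquad p=X^\top\theta\,.
\end{equation*}
By Eq.~\eqref{eq:flow}, $u\pm v=2\sqrt\varepsilon\exp(\pm Lp/2)$. Since $4x=(u+v)^2-(u-v)^2$,
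\begin{equation}\label{eq:dual}
x=f(p)\,,\qquad\theta'=y-Xf(X^\top\theta)\,,\qquad\theta(0)=0\,.
\end{equation}
The next lemma is the energy estimate of \cite[Sec.~4.1]{berthier} at finite $\varepsilon$. The monotonicity of $f$ takes the place of complementarity.

\begin{lem}\label{lem:energy}
The solution of \eqref{eq:dual} is global, and $\|\theta'\|$ is nonincreasing. If $\widetilde\theta$ is the solution for another response $\widetilde y$, then $\|\theta(s)-\widetilde\theta(s)\|\le s\|y-\widetilde y\|$.
\end{lem}

\begin{proof}
We have $\theta''=-X\diag(f'(p))X^\top\theta'$. Thus $\|\theta'\|$ is nonincreasing, which excludes blow-up. Further,
\begin{align*}
\tfrac12\big(\|\theta-\widetilde\theta\|^2\big)'
&=\langle\theta-\widetilde\theta,y-\widetilde y\rangle-\langle p-\widetilde p,f(p)-f(\widetilde p)\rangle\\
&\le\|\theta-\widetilde\theta\|\,\|y-\widetilde y\|\,.\qedhere
\end{align*}
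\end{proof}

\subsection{Dual certificates for the signal and the noise}\label{sec:cert}

In the rest of Sec.~\ref{sec:upper-proofs}, we assume \eqref{eq:init}, and \eqref{eq:RE} with $m\ge256k$. We set $R=2\sqrt k/\kappa\ge2$.

\begin{lem}\label{lem:cert}
Let $|A|\le m/4$. For all $h\in\R^d$,
\begin{equation}\label{eq:RE2}
\|h\|\le\frac{\|Xh\|}\kappa+\frac{2\|h_{A^c}\|_1}{\sqrt m}\,.
\end{equation}
For all $g\in\R^d$ with $\|g\|\le2\sqrt k$, there is $\zeta\in\R^n$ such that $\|\zeta\|\le R$, $X_A^\top\zeta=g_A$ and $\|X^\top\zeta-g\|_\infty\le1/4$.
\end{lem}

\begin{proof}
If $\|h\|_1\le\sqrt m\|h\|$, Eq.~\eqref{eq:RE2} follows from \eqref{eq:RE}. Otherwise, it follows from $\sqrt m\|h\|<\sqrt{|A|}\,\|h\|+\|h_{A^c}\|_1$.

The compact convex set $\{X^\top\zeta+w:\|\zeta\|\le R,\ w_A=0,\ \|w\|_\infty\le1/4\}$ has support function $h\mapsto R\|Xh\|+\|h_{A^c}\|_1/4$. By Eq.~\eqref{eq:RE2}, this is at least $2\sqrt k\|h\|\ge\langle g,h\rangle$. So the set contains $g$.
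\end{proof}

Take $A=S$ and $g=f^{-1}(x^*)$, whose coordinates lie in $[-2,2]$ by \eqref{eq:init} and \eqref{eq:f}. Call $\theta^\circ$ the resulting deterministic vector, and set
\begin{equation*}
p^\circ=X^\top\theta^\circ\,,\qquad x^\circ=f(p^\circ)\,,\qquad\xi^\circ=y-Xx^\circ\,.
\end{equation*}
Then $x^\circ_S=x^*_S$, and $|p^\circ_j|\le1/4$ for $j\notin S$. Hence $\|\xi^\circ-\xi\|\le\|x^\circ-x^*\|_1\le\delta$. It is convenient to measure the error from $x^\circ$. Consider the convex function
\begin{equation*}
G(\vartheta)=\sum_{j=1}^d\int_{p^\circ_j}^{\langle X_j,\vartheta\rangle}\big(f(q)-x^\circ_j\big)\,\diff q\,,
\end{equation*}
which is nonnegative and vanishes at $\theta^\circ$. Along the trajectory, let
\begin{equation*}
h=x-x^\circ,\quad r=\|Xh\|,\quad\bar r=r+1,\quad D=G(\theta),\quad Q=\langle\xi^\circ,Xh\rangle\,.
\end{equation*}
We have $\nabla G(\theta)=Xh$ and $\theta'=\xi^\circ-\nabla G(\theta)$. With Lemma~\ref{lem:energy}, this gives
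\begin{equation}\label{eq:identities}
D'=-r^2+Q\,,\qquad r^2-2Q\ \text{ is nonincreasing}\,,\qquad r\le\|y\|+\|\xi^\circ\|\,.
\end{equation}

We now isolate the part of the noise that has almost no effect on the weights. For a set $A$ of indices, let $z_A$ be the projection of $\xi^\circ$ on
\begin{equation*}
\mathcal K_A=\{z\in\R^n:X_A^\top z=0,\ \|X^\top z\|_\infty\le2\lambda\}\,,
\end{equation*}
and let $\nu_A=1+\|\xi^\circ-z_A\|$. Then $\nu_A\le1+\|\xi^\circ\|$ and
\begin{equation}\label{eq:Q}
|Q|\le\nu_Ar+2\lambda\|h_{A^c}\|_1\,.
\end{equation}

\begin{lem}\label{lem:noise}
If $A$ is deterministic and $|A|\le m/4$, then $(\E\nu_A^2)^{1/2}\le C(\sqrt{|A|}+R)$.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection on $\ker X_A^\top$. Let $g$ be the soft-thresholding of $X^\top\Pi\xi$ at level $\lambda$, so that $g_A=0$ and $\|X^\top\Pi\xi-g\|_\infty\le\lambda$. The coordinates of $X^\top\Pi\xi$ are centered Gaussians of variance at most $1$, so $\E\|g\|^2\le de^{-\lambda^2/2}\le k$.

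By Markov's inequality, with probability at least $1/2$ we have both $\|g\|\le2\sqrt k$ and $\|\xi-\Pi\xi\|\le2\sqrt{|A|}$. The vector $\zeta$ of Lemma~\ref{lem:cert} then satisfies $\Pi\xi-\zeta\in\mathcal K_A$, so $\dist(\xi,\mathcal K_A)\le2\sqrt{|A|}+R$. This distance is $1$-Lipschitz in $\xi$. By Gaussian concentration, it exceeds $2\sqrt{|A|}+R+a$ with probability at most $e^{-a^2/2}$, for all $a>0$. Finally, $\nu_A\le2+\dist(\xi,\mathcal K_A)$.
\end{proof}

\subsection{Comparison with noiseless trajectories}\label{sec:compare}

The two lemmas of this section are deterministic and hold for every $y\in\R^n$.

\begin{lem}\label{lem:compare}
Let $A\supset S$, and let $\vartheta$ solve $\vartheta'=-\nabla G(\vartheta)$ on an interval $I\subset[0,\frac1{8\lambda}]$. Assume that $|\langle X_j,\vartheta\rangle|\le1/4$ on $I$ for all $j\notin A$. Set $\Delta(s)=\theta(s)-\vartheta(s)-sz_A$. Then $\|\Delta(s)\|-s\nu_A$ is nonincreasing on $I$, and on this interval
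\begin{equation*}
\|h_{A^c}\|_1\le4\|\Delta\|\big(\bar r+\|\vartheta'\|\big)+2\delta\,,\qquad
D\le G(\vartheta)+\|\Delta\|\,r+\delta\,.
\end{equation*}
\end{lem}

\begin{proof}
Let $\widetilde\vartheta=\vartheta+sz_A$, $\widetilde p=X^\top\widetilde\vartheta$ and $\widetilde x=f(\widetilde p)$. On $A$, the vector $\widetilde p$ agrees with $X^\top\vartheta$. Outside $A$, we have $|\widetilde p_j|\le1/4+2\lambda s\le1/2$. By Eq.~\eqref{eq:f},
\begin{equation*}
\|\nabla G(\widetilde\vartheta)-\nabla G(\vartheta)\|\le2d\sqrt\varepsilon\le1\,.
\end{equation*}
Let $\Gamma_j=(p_j-\widetilde p_j)(x_j-\widetilde x_j)\ge0$. Then
\begin{equation*}
\sum_j\Gamma_j=\langle\Delta,\nabla G(\theta)-\nabla G(\widetilde\vartheta)\rangle\le\|\Delta\|\big(\bar r+\|\vartheta'\|\big)\,.
\end{equation*}
As $\Delta'=\xi^\circ-z_A-\nabla G(\theta)+\nabla G(\vartheta)$, we have $\langle\Delta,\Delta'\rangle\le\nu_A\|\Delta\|-\sum_j\Gamma_j$. This proves the first claim.

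Let $j\notin A$. If $|p_j|\le3/4$, then $|x_j|\le\varepsilon^{1/4}$. Otherwise $|p_j-\widetilde p_j|\ge1/4$, so $|x_j|\le4\Gamma_j+\sqrt\varepsilon$. Summing over $j$ and using $\|x^\circ_{A^c}\|_1\le\delta$ proves the second claim.

Finally, convexity gives $D\le G(\widetilde\vartheta)+\langle Xh,\Delta\rangle$ and
\begin{equation*}
G(\widetilde\vartheta)-G(\vartheta)\le\langle\widetilde x-x^\circ,sX^\top z_A\rangle\le\delta\,,
\end{equation*}
since $sX^\top z_A$ vanishes on $A$ and is bounded by $1/4$ elsewhere.
\end{proof}

\begin{lem}\label{lem:bounds}
Let $T\le\frac1{8\lambda}$ and $\widehat R=R+T\nu_S$. On $[0,T]$,
\begin{equation}\label{eq:crude}
\|h\|_1\le7\widehat R\bar r\,,\qquad\|h\|\le\frac{2\widehat R\bar r}{\sqrt k}\,,\qquad D\le\widehat R\bar r\,.
\end{equation}
If $T\nu_S\le R$, then also, for all $\tau>0$,
\begin{equation}\label{eq:fine}
D\le C\left(\frac RL+\frac{\sqrt{k_\tau}}\kappa\right)\bar r+\frac{C\bar r^2}{\kappa^2\tau}\,.
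\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $A=S$ and the constant solution $\vartheta=\theta^\circ$. We get $\|\Delta\|\le\widehat R$, hence $\|h_{S^c}\|_1\le5\widehat R\bar r$ and $D\le\widehat R\bar r$. Eq.~\eqref{eq:RE2} then gives the bound on $\|h\|$, and $\|h\|_1\le\sqrt k\|h\|+\|h_{S^c}\|_1$ gives the bound on $\|h\|_1$.

The $j$-th term of $D$ is the integral of $|f(q)-x^\circ_j|$ over the segment between $p^\circ_j$ and $p_j$. We split this segment in two parts.
\begin{itemize}
\item Where $|f(q)|\ge|x^\circ_j|/2$, the integrand is at most $3|f(q)|\le3f'(q)/L$. This part contributes at most $3|h_j|/L$.
\item Elsewhere, $|q|\le|p^\circ_j|$, and the integrand lies between $|x^\circ_j|/2$ and $\min(|h_j|,2|x^\circ_j|)$. For $j\notin S$, this part contributes at most $|x^\circ_j|$. For $j\in S$, it contributes at most $4|h_j|$, and it is empty unless $|h_j|\ge|x^*_j|/2$. If $|x^*_j|\ge\tau$, it therefore contributes at most $8h_j^2/\tau$.
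\end{itemize}
Summing over $j$,
\begin{equation*}
D\le\frac{3\|h\|_1}L+4\sqrt{k_\tau}\,\|h\|+\frac{8\|h\|^2}\tau+\frac1L\,.
\end{equation*}
If $T\nu_S\le R$, Eq.~\eqref{eq:crude} gives $\|h\|_1\le14R\bar r$ and $\|h\|\le8\bar r/\kappa$. This proves Eq.~\eqref{eq:fine}.
\end{proof}

\subsection{A differential inequality}\label{sec:ode}

\begin{lem}\label{lem:ode}
Let $M\ge1$ and $a,b,\omega,T>0$. Let $\rho\ge0$ and $\mathsf Q$ be continuous on $[T/2,T]$, with $\rho^2-2\mathsf Q$ nonincreasing. Let $\mathsf D\ge0$ satisfy $\mathsf D'=-\rho^2+\mathsf Q$. Assume that
\begin{equation*}
|\mathsf Q|\le M(\rho+M)\,,\qquad
\mathsf D\le b(\rho+1)\,,\qquad
\mathsf D\le a(\rho+1)+\frac{(\rho+1)^2}\omega\,.
\end{equation*}
Then $\rho(T)\le C\big(M+\frac aT+\frac bTe^{-c\omega T}\big)$.
\end{lem}

\begin{proof}
Let $\rho_*$ be the minimum of $\rho$. The monotonicity of $\rho^2-2\mathsf Q$ gives $(\rho(T)-M)^2\le(\rho_*+M)^2+4M^2$, so $\rho(T)\le\rho_*+4M$. We may thus assume $\rho_*\ge3M$. Then $\mathsf D'\le-\rho^2/2$ and $\rho+1\le2\rho$. In particular, $\mathsf D$ is decreasing, and positive before $T$.

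On $[T/2,2T/3]$, we use $\mathsf D\le2b\rho$. It gives $(1/\mathsf D)'\ge1/(8b^2)$, so $\mathsf D(2T/3)\le48b^2/T$.

At each time of $[2T/3,5T/6]$, we have $\mathsf D\le4a\rho$ or $\mathsf D\le8\rho^2/\omega$. Accordingly, $(1/\mathsf D)'\ge1/(32a^2)$ or $(\log\mathsf D)'\le-\omega/16$. One of these holds on a set of measure at least $T/12$, so
\begin{equation*}
\mathsf D(5T/6)\le\max\left(\frac{384a^2}T,\ \frac{48b^2}Te^{-\omega T/192}\right).
\end{equation*}
Integrating $\mathsf D'\le-\rho_*^2/2$ over $[5T/6,T]$ gives $\rho_*^2T/12\le\mathsf D(5T/6)$, which concludes the proof.
\end{proof}

Fix $\tau>0$. For a small universal constant $c_1>0$, set
\begin{equation*}
\beta_T=R+\frac{\sqrt{k_\tau}}{\kappa T}+\frac RT\,e^{-c_1\kappa^2\tau T}\,,\qquad
\rho(s)=\big(\E\,r(s)^2\big)^{1/2}\,.
\end{equation*}
With $c_0=c_1/8$, we have $\beta_T^2\le C\mathcal R(\Lambda,\tau)$ whenever $T\ge1/(16\Lambda)$.

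\begin{proposition}\label{prop:reduction}
Let $T\in[\frac1{2L},\frac1{8\lambda}]$ and $M\ge1$. If $|\E Q|\le M(\rho+M)$ on $[T/2,T]$, then
\begin{equation*}
\E\|X(x(T)-x^*)\|^2\le C(M+\beta_T)^2\,,\qquad\E\|x(T)-x^*\|\le\frac C\kappa(M+\beta_T)\,.
\end{equation*}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:ode} to $\mathsf D=\E D$ and $\mathsf Q=\E Q$. The bound on $r$ in \eqref{eq:identities} justifies taking expectations in the other two relations, and gives continuity by dominated convergence.

By Lemma~\ref{lem:noise}, $\E\nu_S^2\le CR^2$ and $\E\widehat R^2\le CR^2$. Eq.~\eqref{eq:crude} and the Cauchy--Schwarz inequality allow $b=CR$. When $T\nu_S>R$, Eq.~\eqref{eq:crude} gives $D\le2T\nu_S\bar r$. So Eq.~\eqref{eq:fine} always holds once $2T\nu_S\bar r$ is added to its right-hand side. As $1/L\le2T$, we can take $a=C(TR+\sqrt{k_\tau}/\kappa)$ and $\omega=c\kappa^2\tau$.

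We obtain $\rho(T)\le C(M+\beta_T)$. To finish, $\|X(x-x^*)\|\le\bar r$, and Eq.~\eqref{eq:crude} gives $\E\|x-x^*\|\le1+C(\rho+1)/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:RE}}

The rescaled stopping time $T$ lies in $[\frac1{2L},\frac1L]$. Fix $s\le T$. The coordinate $x_j(s)=f(p_j(s))$ is a smooth function of $\xi$. By Lemma~\ref{lem:energy}, $p_j(s)$ is $s$-Lipschitz in $\xi$. Thus, by Eq.~\eqref{eq:f},
\begin{equation}\label{eq:sensitivity}
\|\nabla_\xi x_j(s)\|\le sL\big(|x_j(s)|+2\varepsilon\big)\le|x_j(s)|+2\varepsilon\,.
\end{equation}
By \eqref{eq:identities} and \eqref{eq:crude}, both $x_j(s)$ and its gradient grow at most polynomially in $\|\xi\|$. We can therefore use Stein's formula, $\E[\langle w,\xi\rangle\varphi(\xi)]=\E\langle w,\nabla\varphi(\xi)\rangle$, with $\varphi=h_j(s)$.

Let $\Pi$ be the orthogonal projection on $\ker X_S^\top$. Then $\Pi X_j=0$ for $j\in S$, and $\|\Pi X_j\|\le1$ for all $j$. Eq.~\eqref{eq:sensitivity} gives
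\begin{align*}
\big|\E\langle\Pi\xi,Xh\rangle\big|
&=\Big|\sum_{j\notin S}\E\langle\Pi X_j,\nabla_\xi x_j\rangle\Big|
\le\E\|x_{S^c}\|_1+2d\varepsilon\\
&\le\E\|h\|_1+2\le CR(\rho+1)\,,
\end{align*}
where the last step uses Eq.~\eqref{eq:crude} and $\E\widehat R^2\le CR^2$. The rest of the noise is small: since $I-\Pi$ has rank at most $k$,
\begin{equation*}
\big|\E\langle\xi^\circ-\Pi\xi,Xh\rangle\big|\le(\sqrt k+1)\rho\,.
\end{equation*}
So Prop.~\ref{prop:reduction} applies with $M=CR\le C\beta_T$, and $\beta_T^2\le C\mathcal R(L,\tau)$. For Eq.~\eqref{eq:oracle}, take $\tau=x^*_{\min}$, so that $k_\tau=0$ and $L^2\exp(-c_0\kappa^2\tau/L)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Now $T\in[\frac1{16\lambda},\frac1{8\lambda}]$, and the factor $sL$ in \eqref{eq:sensitivity} is too large. We compare instead with the noiseless run $\vartheta'=-\nabla G(\vartheta)$, $\vartheta(0)=0$. This is the solution of \eqref{eq:dual} for the response $Xx^\circ$, so it is deterministic.

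\paragraph*{The noiseless run.} Lemma~\ref{lem:bounds} applies to this run with $\nu_S=1$, and its noise term $Q$ is zero. Lemma~\ref{lem:ode} on $[T/4,T/2]$, with $M=1$, gives
\begin{equation}\label{eq:bias}
\|\vartheta'(s)\|\le\|\vartheta'(T/2)\|\le C\beta_T\qquad\text{for }s\ge T/2\,.
\end{equation}
Moreover, $\|\vartheta-\theta^\circ\|^2+2sG(\vartheta)+s^2\|\vartheta'\|^2$ is nonincreasing. Indeed, $G(\vartheta)\le\langle\nabla G(\vartheta),\vartheta-\theta^\circ\rangle$ by convexity, and $\|\vartheta'\|$ is nonincreasing. Hence $\|\vartheta(s)\|\le2R$ and $\|\vartheta'(s)\|\le R/s$.

\paragraph*{Few coordinates come close to activation.} For $i\ge0$, let $s_i=2^{-i}T$ and $I_i=[s_{i+1},s_i]$. Let $U_i$ be the set of $j$ such that $|\langle X_j,\vartheta\rangle|>1/4$ somewhere on $I_i$. If $U\subset U_i$ and $|U|\le m$, then Minkowski's inequality and \eqref{eq:upperEV} give
\begin{equation*}
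\frac{\sqrt{|U|}}4\le\|X_U^\top\vartheta(s_i)\|+\int_{I_i}\|X_U^\top\vartheta'\|\le2R+R\log2\le3R\,.
\end{equation*}
So $|U|\le576k/\kappa^2<m$. Hence $U_i$ has no subset of size $m$, and the bound applies to $U_i$ itself. The deterministic set $A_i=S\cup U_i$ has size at most $577k/\kappa^2\le m/4$. By Lemma~\ref{lem:noise},
\begin{equation*}
N=2\sum_{i\ge0}2^{-i}\nu_{A_i}\qquad\text{satisfies}\qquad(\E N^2)^{1/2}\le CR\,.
\end{equation*}

\paragraph*{The noisy run stays close.} Let $\Delta_i(s)=\theta(s)-\vartheta(s)-sz_{A_i}$ and $F(s)=\|\theta(s)-\vartheta(s)-s\xi^\circ\|$. The numbers $\|\Delta_i(s)\|$ and $F(s)$ differ by at most $s\nu_{A_i}$. Lemma~\ref{lem:compare} on $I_i$ gives
\begin{equation*}
\max_{I_i}\|\Delta_i\|\le F(s_{i+1})+s_i\nu_{A_i}\,,\qquad F(s_i)\le F(s_{i+1})+2s_i\nu_{A_i}\,.
\end{equation*}
As $F(s)\to0$ when $s\to0$, summing over $i$ yields $\|\Delta_0\|\le TN$ on $I_0$. We combine Eq.~\eqref{eq:Q} for $A_0$ with Lemma~\ref{lem:compare} and Eq.~\eqref{eq:bias}. On $I_0$,
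\begin{equation*}
|Q|\le Nr+8\lambda TN(\bar r+C\beta_T)+4\lambda\delta\le CN(r+\beta_T)\,.
\end{equation*}
Thus $|\E Q|\le CR(\rho+\beta_T)$. Prop.~\ref{prop:reduction} applies with $M=C\beta_T$, and $\beta_T^2\le C\mathcal R(\lambda,\tau)$. The last claim follows with $\tau=x^*_{\min}$. \qed

\subsection{Proof of Proposition~\ref{prop:gd}}

We use the original time $t$. By \eqref{eq:identities} and \eqref{eq:crude}, $B$ bounds the stopping time, $1+\|y\|$, and $1+\|x\|_1$ up to the stopping time. Let $\phi=L\theta$ and $\psi(\phi)=2\varepsilon\sinh(X^\top\phi)$, so that
\begin{equation*}
x=\psi(\phi)\,,\qquad\frac{\diff\phi}{\diff t}=2\big(y-X\psi(\phi)\big)\,.
\end{equation*}
On a ball of radius $1$ around any point of this trajectory, $\sum_j2\varepsilon\cosh\langle X_j,\cdot\rangle\le eB$. On such a ball, $\psi$ is $eB$-Lipschitz from $\|.\|$ to $\|.\|_1$. The Euler map $\phi\mapsto\phi+2\gamma(y-X\psi(\phi))$ has Jacobian $I-2\gamma H$ with $0\preceq H\preceq eB\,I$, so it is nonexpansive there. Its one-step error along the flow is at most $C\gamma^2B^2$.

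For gradient descent, set $\phi^{(i)}=2\gamma\sum_{l<i}(y-Xx^{(l)})$. We show by induction that
\begin{equation*}
\|\phi^{(i)}-\phi(i\gamma)\|\le1\,,\qquad\|x^{(i)}-x(i\gamma)\|_1\le1\,,\qquad i\le t/\gamma\,.
\end{equation*}
Assume this for all $l<i$. Then $\|\nabla\ell(x^{(l)})\|_\infty\le\|y\|+1\le B$ for these $l$. A step multiplies $u\pm v$ by $1\mp\gamma\nabla\ell$, and $0\le a-\log(1+a)\le a^2$ for $|a|\le1/2$. Hence, for $l\le i$,
\begin{equation*}
\tfrac14\big(u^{(l)}\pm v^{(l)}\big)^2=\varepsilon\exp\big(\pm X^\top\phi^{(l)}-\alpha_l^\pm\big)\,,\qquad0\le\alpha_l^\pm\le2\gamma B^3\,.
\end{equation*}
So $\|x^{(l)}-\psi(\phi^{(l)})\|_1\le C\gamma B^4$ whenever $\|\phi^{(l)}-\phi(l\gamma)\|\le1$. Each of the first $i$ steps thus increases the error in $\phi$ by at most $C\gamma^2B^4$. We get $\|\phi^{(i)}-\phi(i\gamma)\|\le C\gamma B^5\le1$, and then $\|x^{(i)}-x(i\gamma)\|_1\le C\gamma B^6\le1$. \qed

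\section{The signal thresholds --- proofs of the results}\label{sec:lower-proofs}

For a block-diagonal design, the dynamics decouple and the squared errors of the blocks add up. In Sec.~\ref{sec:blocks}, we build three blocks whose errors are large at late, early and intermediate times. We assemble them in Sec.~\ref{sec:assemble}. Throughout, $\sigma=1$ and $\varepsilon\le(ed)^{-12}$. Within each lemma, $X$, $x$ and $\xi$ refer to the block.

\subsection{Three blocks}\label{sec:blocks}

\subsubsection{Late times: orthogonal columns fit the noise}

\begin{lem}\label{lem:late}
Let $d/k\to\infty$. Take $X$ to be an identity matrix of size at least $d/2$, and $x^*=0$. With probability tending to $1$, $\|Xx(s)\|^2\ge k\lambda^2/16$ for all $s\ge8/\lambda$.
\end{lem}

\begin{proof}
For large $\lambda$, $\Prob(\xi_j\ge\lambda/2)\ge e^{-\lambda^2/4}=\sqrt{k/(ed)}$. The number of such $j$ is binomial with mean at least $c\sqrt{kd}$, so it exceeds $k$ with probability tending to $1$. For such a $j$, the solution of $p_j'=\xi_j-f(p_j)$ is increasing. If $x_j(s)<\lambda/4$ for some $s\ge8/\lambda$, then $p_j'\ge\lambda/4$ on $[0,s]$. So $p_j(s)\ge2$ and $x_j(s)\ge1/(2\varepsilon)$, a contradiction.
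\end{proof}

\subsubsection{Early times: a tree is learned one level at a time}

The next Gram matrix has nonpositive off-diagonal entries, a case studied in \cite{berthier23}. We choose it so that the coefficients not yet learned hide one another.

\begin{lem}\label{lem:early}
Fix $\kappa\in(0,1)$, and let $\Lambda\to\infty$ with $\Lambda\le\min(k,L)$. There is a block with at most $k$ columns and singular values in $[\kappa,1]$, and a constant $c'_\kappa>0$, such that the following holds for $x^*=c'_\kappa(\Lambda\log\Lambda)\one$. Eq.~\eqref{eq:init} is satisfied and, with probability tending to $1$,
\begin{equation*}
\|X(x(s)-x^*)\|^2\ge k\Lambda\qquad\text{for all }s\le1/\Lambda\,.
\end{equation*}
\end{lem}

\begin{proof}
Choose an integer $b\ge3$ such that $\alpha=2\sqrt{b-1}/b$ satisfies $(1-\alpha)/(1+\alpha)\ge\kappa^2$. Let $n_i$ be the size of a ball of radius $i$ in the $b$-regular tree, so that $n_0=1$ and $n_{i+1}\le(b+1)n_i$. Take the largest radius $J$ with $n_J\le k$. The adjacency matrix $W$ of this ball has norm at most $2\sqrt{b-1}$, the spectral radius of the tree. We set
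\begin{equation*}
X=\left(\frac{I-W/b}{1+\alpha}\right)^{1/2},\qquad x^*=\tau\one\,,\qquad
\tau=\frac{\Lambda\log\Lambda}{8\log(b+1)}\,,\qquad T=\frac1\Lambda\,.
\end{equation*}
For large $\Lambda$, we have $2\le\tau\le L\log L\le1/(2\varepsilon)$.

Consider first the run with response $Xx^*$, and denote its dual variable by $\vartheta$. In this run,
\begin{equation*}
(1+\alpha)\,p_j'=(\tau-x_j)-\frac1b\sum_{l\sim j}(\tau-x_l)\,,
\end{equation*}
where the sum is over the neighbors of $j$. This vector field does not point out of the box $0\le x\le\tau$, so the box is invariant. Hence $p_j'\le\tau$ for all $j$. If $j$ has $b$ neighbors, the terms in $\tau$ cancel and $p_j'\le\max_{l\sim j}x_l$.

We claim that, for $0\le i\le J$, all vertices within distance $J-i$ of the center satisfy $p_j\le1/2$ up to time $\min(\frac{i+1}{4\tau},2)$. For $i=0$, this follows from $p_j'\le\tau$. For $i\ge1$, such a vertex has $b$ neighbors. By induction, they satisfy $x_l\le\sqrt\varepsilon$ up to time $\min(\frac i{4\tau},2)$. Hence $p_j\le2\sqrt\varepsilon+1/4\le1/2$ on the required interval.

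Take $i=\lfloor8\tau T\rfloor$. Then $(b+1)^i\le\Lambda\le k$, so $i\le J$, and
\begin{equation*}
n_{J-i}\ge\frac{n_{J+1}}{(b+1)^{i+1}}\ge\frac k{(b+1)\Lambda}\,.
\end{equation*}
By the claim, at least this many coordinates stay below $\sqrt\varepsilon\le\tau/2$ on $[0,2T]$. Therefore
\begin{equation*}
\frac{\|\vartheta(2T)-\vartheta(T)\|}T=\Big\|X\,\frac1T\int_T^{2T}(x^*-x)\Big\|\ge\frac{\kappa\tau}2\sqrt{\frac k{(b+1)\Lambda}}\,.
\end{equation*}

We return to the noisy run. By Lemma~\ref{lem:energy}, $\|\theta(s)-\vartheta(s)\|\le s\|\xi\|$ and $\|\theta'\|$ is nonincreasing. So, for $s\le T$,
\begin{align*}
\|X(x(s)-x^*)\|&\ge\|\theta'(s)\|-\|\xi\|\ge\frac{\|\theta(2T)-\theta(T)\|}T-\|\xi\|\\
&\ge\frac{\kappa\tau}2\sqrt{\frac k{(b+1)\Lambda}}-4\|\xi\|\,.
\end{align*}
The first term is a fixed positive multiple of $\sqrt{k\Lambda}\log\Lambda$, and $\|\xi\|\le2\sqrt k$ with probability tending to $1$.
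\end{proof}

\subsubsection{Intermediate times: equicorrelated columns amplify the noise}

Let $\mathbf e_0,\dots,\mathbf e_{k+k^2}$ be an orthonormal basis. The block has columns $X_j=(\mathbf e_j+\mathbf e_0)/\sqrt2$, $1\le j\le k+k^2$. The signal equals $k^2$ on $S=\{1,\dots,k\}$ and $0$ elsewhere. For all $w$,
\begin{equation}\label{eq:equi}
2\|Xw\|^2=\|w\|^2+\langle\one,w\rangle^2\,,
\end{equation}
so the singular values are at least $1/\sqrt2$.

\begin{lem}\label{lem:middle}
In the regime of Thm.~\ref{thm:lowerRE}, with probability tending to $1$,
\begin{equation*}
\|X(x(s)-x^*)\|^2\ge ck\min(L^2s^2,\log k)\qquad\text{for all }s\le c/\sqrt{\log k}\,.
\end{equation*}
\end{lem}

\begin{proof}
In this regime, $k\to\infty$, $L\le k$, $\log k=o(L)$, and $\varepsilon$ is smaller than any fixed negative power of $k$. Steps 1--3 use the original time $t=Ls/2$, with dots for derivatives, up to $t_1=\sqrt{\log k}/16$.

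\emph{Step 1: the noise.} Let $\eta_j=\sqrt2\,\xi_j$. With probability tending to $1$,
\begin{gather*}
\max_j|\eta_j|\le4\sqrt{\log k}\,,\qquad\|\xi\|\le2k\,,\qquad\Big|\eta_0-\sum_{j\in S}\eta_j\Big|\le k^{2/3}\,,\\
\sup_{t\le t_1}\Big|k^{-2}\sum_{j\notin S}e^{t\eta_j}-e^{t^2}\Big|\le\frac12\,.
\end{gather*}
Here and below, $j\notin S$ ranges over the $k^2$ null columns. The first three bounds follow from Gaussian tails. In the last one, the difference vanishes at $t=0$. Its derivative is centered, with variance at most $k^{-2}(2+16t^2)e^{4t^2}$, so its expected supremum tends to $0$. We work on this event.

\emph{Step 2: comparisons between coordinates.} Let $q=Lp$ and $w=x-x^*$. Then $x=2\varepsilon\sinh q$ and
\begin{equation}\label{eq:q}
\dot q_j=\eta_j-w_j+\dot\chi\,,\qquad\text{where}\quad\dot\chi=\eta_0-\langle\one,w\rangle\,,\quad\chi(0)=0\,.
\end{equation}
If $j,l$ are both in $S$ or both outside, then $w_j-w_l$ has the sign of $q_j-q_l$. Hence
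\begin{equation}\label{eq:spread}
|q_j-q_l|\le t|\eta_j-\eta_l|\le\tfrac12\log k\,.
\end{equation}
If $j\in S$, $l\notin S$ and $q_j\le q_l$, then $\dot q_j-\dot q_l\ge k^2+\eta_j-\eta_l>0$. So $q_j\ge q_l$ at all times. Consequently, if $\max_{j\in S}q_j\le0$, then $x\le0$ and $\dot q_j>0$ for all $j\in S$. This maximum therefore stays nonnegative. By \eqref{eq:spread}, the mean $\bar q$ of $(q_j)_{j\in S}$ is at least $-\frac12\log k$.

\emph{Step 3: the mass outside the support.} For $j\notin S$, let $Z_j=\int_0^tx_j$. Set
\begin{equation*}
Z=\sum_{j\notin S}Z_j\,,\qquad Y=e^{Z/(k+1)}\,,\qquad\mu=\sum_{j\notin S}\varepsilon e^{q_j}\,,\qquad\pi=\frac{\varepsilon e^{\bar q}}{k^2}\,.
\end{equation*}
Summing \eqref{eq:q} over $S$ and integrating gives
\begin{equation}\label{eq:chi}
(k+1)\chi=k\bar q-Z+t\Big(\eta_0-\sum_{j\in S}\eta_j\Big)\,.
\end{equation}
Let $[0,t_2]\subset[0,t_1]$ be the maximal interval on which $q_j\ge-L/2$ and $Z_j\le1$ for all $j\notin S$. On this interval, $0\le\varepsilon e^{q_j}-x_j\le\sqrt\varepsilon$ for every $j$. In particular, $|Z_j|\le1$ and $0\le\mu-\dot Z\le k^2\sqrt\varepsilon$.

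By Lemma~\ref{lem:energy}, $\|Xw\|\le\|y\|+\|\xi\|\le k^3+4k$. Eq.~\eqref{eq:equi} then gives $\sum_{j\in S}\varepsilon e^{q_j}\le3k^3$, so $\pi\le3$ by Jensen's inequality. It follows that $|\bar q|\le2L\le2k$, and Eq.~\eqref{eq:chi} gives $|\chi-\bar q+\log Y|\le C$. For $j\notin S$, we have $q_j=t\eta_j-Z_j+\chi$. By Step~1,
\begin{equation}\label{eq:mu}
c\,k^4\pi e^{t^2}\le\mu Y\le C\,k^4\pi e^{t^2}\,.
\end{equation}
Thus $\dot Y\le\mu Y/k\le Ck^3e^{t^2}$. Integrating, and using \eqref{eq:mu} again,
\begin{equation}\label{eq:mass}
Y\le\frac{Ck^3e^{t^2}}{1+t}\,,\qquad\mu\ge c\,\pi k(1+t)\,.
\end{equation}
In particular, $\log Y\le C\log k$ and $Z\le Ck\log k$. For $j\notin S$, we deduce $q_j\ge-C\log k=-o(L)$. By \eqref{eq:spread}, we also have $Z_j\le k^{-3/2}\int_0^t\mu\le k^{-3/2}(Z+1)=o(1)$. Both conditions defining $t_2$ hold strictly, so $t_2=t_1$.

Let $t\le t_1$. If $\pi<1/2$, some $j\in S$ has $x_j<k^2/2$, so $\|Xw\|^2\ge k^4/8$. If $\pi\ge1/2$, then \eqref{eq:mass}, \eqref{eq:equi} and the Cauchy--Schwarz inequality give
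\begin{equation*}
ck(1+t)\le\dot Z=\langle\one,w\rangle-\sum_{j\in S}w_j\le\sqrt{2(k+1)}\,\|Xw\|\,.
\end{equation*}
In both cases, $\|Xw\|^2\ge ck(1+t)^2$. This proves the lemma for $s\le s_1=2t_1/L$.

\emph{Step 4: later times.} We apply Secs.~\ref{sec:cert}--\ref{sec:ode} to this block alone, with its own value $\sqrt{2\log(e(k+1))}$ of $\lambda$. We take $\kappa=1/\sqrt2$ and $\tau=k^2$, so $k_\tau=0$. Let $T=1/(8\lambda)$, which exceeds $s_1$. As $T\to0$, Lemma~\ref{lem:noise} and Markov's inequality give $T\nu_S\le R$ with probability tending to $1$. On this event, \eqref{eq:Q} and Lemma~\ref{lem:bounds} show that, on $[0,T]$,
\begin{equation}\label{eq:step4}
|Q|\le C\sqrt{k\log k}\;\bar r\,,\qquad D\le C\sqrt k\,\bar r\,,\qquad D\le\frac{C\sqrt k}L\bar r+\frac{C\bar r^2}{k^2}\,.
\end{equation}
Lemma~\ref{lem:ode}, applied to $(D,r,Q)$ on $[s_1/4,s_1/2]$, gives $r(s_1/2)\le C\sqrt{k\log k}$. Its exponential term is negligible because $k^2s_1\ge k$. By \eqref{eq:step4}, $D(s_1/2)\le Cks_1$.

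By Step~3, $r^2\ge ck\log k$ on $[s_1/2,s_1]$. The average of $r^2-2Q=-r^2-2D'$ over this interval is therefore at most $-ck\log k+Ck$. This function is nonincreasing, so $Q\ge ck\log k$ on $[s_1,T]$. The first inequality of \eqref{eq:step4} now gives $\bar r\ge c\sqrt{k\log k}$ on $[s_1,T]$. We conclude with $\|Xw\|\ge\bar r-2$.
\end{proof}

\subsection{Proofs}\label{sec:assemble}

\subsubsection{Proof of Theorem~\ref{thm:lowerRE}}

Choose $a\ge1$ with $ca^2\ge K$, where $c$ is the constant of Lemma~\ref{lem:middle}. The design has three blocks: that of Lemma~\ref{lem:early} with $\kappa=1/\sqrt2$ and $\Lambda=L/a$, that of Lemma~\ref{lem:middle}, and an identity block on the remaining coordinates, of which there are at least $d/2$. The signal is $2k$-sparse and satisfies \eqref{eq:init}. Since $k^2\ge L^2$, we have $x^*_{\min}\ge c_KL\log L$.

With probability tending to $1$, the squared error is at least $Kk$ at all times. This follows from Lemma~\ref{lem:early} for $s\le a/L$, and from Lemma~\ref{lem:late} for $s\ge8/\lambda$. In between, it follows from Lemma~\ref{lem:middle}, which covers this range because $\log k=o(\lambda^2)$. \qed

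\subsubsection{Proof of Theorem~\ref{thm:lowertwo}}

Use the block of Lemma~\ref{lem:early} with $\Lambda=\lambda/8$, and an identity block on the remaining coordinates. Then $x^*_{\min}\ge c_\kappa\lambda\log\lambda$. With probability tending to $1$, the squared error is at least $k\lambda/8$ for $s\le8/\lambda$ by Lemma~\ref{lem:early}, and at least $k\lambda^2/16\ge k\lambda/8$ afterwards by Lemma~\ref{lem:late}. \qed

\end{document}
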